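# A square-root algorithm for local solutions of bilinear fractional problems

Claude

*Autonomous unpublished manuscript*

**Abstract** : We consider the minimization of a ratio of two bilinear functions, with a positive denominator, over a product of two polytopes. The alternating method reaches a stationary couple after a number of iterations bounded by the number of vertices. If one polytope has $n\ge2$ nonnegative variables and $r$ further inequalities, this number is at most $2N$, where $N=\binom{r+\lfloor n/2\rfloor}{r}$. We give a randomized algorithm which always returns a stationary couple of vertices and a local minimum. On every instance, degenerate or not, it solves $O(n^{3/4}\sqrt N)$ linear programs in expectation, whereas the alternating method needs $N$ iterations on some instances of polynomial size. Among algorithms which access the objective only by minimizing over the second polytope at points of the first, the order $\sqrt N$ is optimal up to a polynomial factor, and randomization is necessary to attain it.

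## 1 Introduction

Many methods for bilinear programming rest on a local phase, in which the two blocks of variables are optimized in turn. Konno [10] (1976) combined this phase with cutting planes, and Sherali & Shetty [16] (1980) obtained a finite global algorithm by adding disjunctive face cuts. In 1998, Malivert [13] extended Konno's approach to bilinear fractional objectives. For bounded constraint sets he proved that the alternating method yields a stationary couple after finitely many iterations [13, Theorem 3.1], and that a search among adjacent vertices then yields a local minimum [13, Propositions 4.5 and 4.6]. Both termination proofs count vertices. To our knowledge, the number of vertices has remained the best worst-case bound for these two tasks on general polytopes. By the theorem of McMullen [14] (1970), its largest value lies between $N$ and $2N$, with $N$ as in the abstract.

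Here we replace $N$ by its square root, up to a factor $O(n^{3/4})$. The expectation concerns only the random choices of the algorithm, and the data are not perturbed. For fixed $n$, the number of linear programs falls from order $r^{\lfloor n/2\rfloor}$ to order $r^{\lfloor n/2\rfloor/2}$. For $r=n$, it falls from about $2.598^n$ to about $1.612^n$.

The principle of drawing random points and descending from the best one is due to Aldous [2] (1983), who used it on the cube. Two difficulties arise in our setting. The first is that no efficient way of drawing a uniform vertex of a general polytope is available. Drawing bases uniformly gives the bound $\binom{r+n}{n}^{1/2}$, which for fixed $n$ is no better than enumeration. We optimize instead over a random face, which turns the counting arguments of Clarkson [5] (1993) and Seidel [15] (1995) into a sampling procedure. The second difficulty is that a degenerate vertex may have exponentially many neighbours, and for general quadratic programs over polytopes it is NP-hard even to find a local minimum (Ahmadi & Zhang [1], 2022). We show that in the bilinear fractional case $O(n)$ linear programs either improve a stationary couple or give a local minimum with the same value.

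The paper is organized as follows. Section 2 fixes the notation. Section 3 deals with the passage from stationary couples to local minima. Section 4 contains the algorithm and the main result, Theorem 4.2. In Section 5 we construct, for all $r\ge 1$ and $n\ge2$, an example of polynomial size on which the alternating method visits $N$ vertices. Exponentially long runs were already known on cubes, in the language of threshold networks (Goles & Martínez [8], 1989). Section 6 gives lower bounds in an oracle model. They use ideas of Llewellyn, Tovey & Trick [11], Zhang [17] and Brânzei, Choo & Recker [3] on local search in graphs.

## 2 The model

We study the problem

$$(\mathcal P)\qquad \min\ F(x,y)=\frac{\phi(x,y)}{\psi(x,y)}\qquad\text{s.t. } x\in P_1,\ y\in P_2,$$

where

$$P_1=\{x\in\mathbb R^{n_1}:A_1x\le b_1,\ x\ge0\},\qquad P_2=\{y\in\mathbb R^{n_2}:A_2y\le b_2,\ y\ge0\},$$

and $b_i\in\mathbb R^{m_i}_+$. The functions $\phi$ and $\psi$ are affine in each variable, with bilinear parts $x^TCy$ and $x^TDy$. As in Theorem 3.1 of [13], $P_1$ and $P_2$ are bounded and $\psi>0$ on $P_1\times P_2$. We suppose $n_1\ge2$ and put

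$$n=n_1,\qquad r=m_1,\qquad m=r+n,\qquad k=\lfloor n/2\rfloor,\qquad N=\binom{r+k}{k}.$$

The two polytopes can be exchanged, so one may call $P_1$ the one giving the better bound. The *coordinates* of $x\in P_1$ are the $m$ components of $z=(x,\ b_1-A_1x)$, and similarly for $P_2$.

Let $g(x)=\min_{y\in P_2}F(x,y)$. Denote by $Y(x)$ the set of minimizers of $F(x,\cdot)$ on $P_2$, and by $X(y)$ the set of minimizers of $F(\cdot,y)$ on $P_1$. Each of these sets is the zero set of a nonnegative affine function $\phi-v\psi$, and is therefore a face. In particular the value of $(\mathcal P)$ is the least value of $g$ at a vertex of $P_1$.

A couple $(x,y)$ is *stationary* if $x\in X(y)$ and $y\in Y(x)$. The *alternating method* (Algorithm 2 of [13]) replaces in turn $x$ by a vertex of $X(y)$ and $y$ by a vertex of $Y(x)$, until the value no longer decreases.

We measure the work by the number of linear programs solved, and use three operations.

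* A vertex of $X(y)$ or of $Y(x)$ is obtained from one linear program, by the transformation of Charnes & Cooper [4].
* The lexicographically smallest, or largest, point of a face is obtained from one linear program, with objective $\pm\sum_i\epsilon^ix_i$ and $\epsilon$ small. For rational data, $\epsilon$ can be taken of polynomial size.
* The *centre* of a nonempty face $\{z\ge0:Hz=h\}$ is obtained from two linear programs. The first, as in [7], maximizes $\sum_j u_j$ subject to $Hz=\tau h$, $\tau\ge1$, $0\le u_j\le z_j$, $u_j\le1$. At the optimum, $u_j=1$ exactly when $z_j$ does not vanish identically on the face. The second maximizes the smallest of these coordinates over the points of the polytope whose other coordinates are zero, with a fixed rule for ties. The resulting point lies in the relative interior of the face and depends only on the face.

For rational data, all the linear programs in Algorithms 1 to 3 have polynomial size, and only polynomial memory is needed.

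## 3 Stationary couples

A stationary couple need not be a local minimum, as is shown by $F=-xy$ at the origin of $[0,1]^2$. To avoid listing adjacent vertices, we move without changing the value until strict complementarity holds. Local optimality then reduces to linear algebra, through the following form of the usual second-order condition.

**Proposition 3.1** *Let $(x^\circ,y^\circ)$ be a stationary couple with value $v$. Suppose that $x^\circ$ is in the relative interior of $X=X(y^\circ)$ and that $y^\circ$ is in the relative interior of $Y=Y(x^\circ)$. Let $L_X$ and $L_Y$ be the linear spaces parallel to $X$ and $Y$.*

*(i) If $\xi^T(C-vD)\eta\ne0$ for some $\xi\in L_X$ and $\eta\in L_Y$, then for small $\epsilon>0$ one of the couples $(x^\circ\pm\epsilon\xi,\ y^\circ+\epsilon\eta)$ is feasible and has a value less than $v$.*

*(ii) Otherwise $(x^\circ,y^\circ)$ is a local minimum of $(\mathcal P)$.*

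**Proof** : Put $\theta=\phi-v\psi$, which has the sign of $F-v$. It vanishes on $X\times\{y^\circ\}$ and on $\{x^\circ\}\times Y$. Hence

$$\theta(x^\circ+\xi,\ y^\circ+\eta)=\xi^T(C-vD)\eta\qquad(\xi\in L_X,\ \eta\in L_Y),$$

and (i) follows.

In case (ii), $\theta$ vanishes on $X\times Y$. Choose $\delta>0$ such that $\theta(u,y^\circ)\ge2\delta$ for every vertex $u\notin X$ of $P_1$, and $\theta(x^\circ,w)\ge2\delta$ for every vertex $w\notin Y$ of $P_2$. Let $M$ bound $|\theta|$ on $P_1\times P_2$.

Write feasible points as convex combinations of vertices, $x=\sum\alpha_uu$ and $y=\sum\beta_ww$, and set $\alpha=\sum_{u\notin X}\alpha_u$ and $\beta=\sum_{w\notin Y}\beta_w$. The terms with $u\in X$ and $w\in Y$ vanish, so

$$\theta(x,y)=\sum_{u\notin X}\alpha_u\theta(u,y)+\sum_{w\notin Y}\beta_w\theta(x,w)-\sum_{u\notin X,\ w\notin Y}\alpha_u\beta_w\theta(u,w).$$

For $(x,y)$ near $(x^\circ,y^\circ)$, the values of $\theta$ in the first two sums are at least $\delta$. Thus $\theta(x,y)\ge\delta(\alpha+\beta)-M\alpha\beta$. Moreover $2\delta\alpha\le\theta(x,y^\circ)$, which tends to $0$ as $x\to x^\circ$. Therefore $M\alpha\le\delta$ near $x^\circ$, and then $\theta(x,y)\ge0$. ∎

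**Algorithm 1**

**Step 0** : Let $(\bar x,\bar y)$ be a stationary couple of vertices, with value $v$. Set $x^\circ=\bar x$.

**Step 1** : Compute the centre $y^\circ$ of $Y(x^\circ)$ and minimize $F(\cdot,y^\circ)$. If the value is less than $v$, return the couple found.

**Step 2** : Compute the centre $x'$ of $X(y^\circ)$. If $x'=x^\circ$, go to step 3. Otherwise minimize $F(x',\cdot)$. If the value is less than $v$, return the couple found. If not, set $x^\circ=x'$ and go to step 1.

**Step 3** : Evaluate $\xi^T(C-vD)\eta$ on bases of $L_X$ and $L_Y$. Return the better couple given by Proposition 3.1 (i) if some result is nonzero, and $(x^\circ,y^\circ)$ otherwise.

**Proposition 3.2** *Algorithm 1 solves at most $6n+5$ linear programs. It returns either a feasible couple with a value less than $v$, or a local minimum of $(\mathcal P)$ with value $v$.*

**Proof** : We show that at each entry into step 1, $g(x^\circ)=v$ and $x^\circ$ is the centre of a face of $P_1$. This holds initially.

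If step 1 does not return, then $\min F(\cdot,y^\circ)=F(x^\circ,y^\circ)=v$, so $x^\circ\in X(y^\circ)$. If $x'=x^\circ$, the hypotheses of Proposition 3.1 hold and step 3 is correct. Otherwise the face $X(y^\circ)$ strictly contains the face with centre $x^\circ$. Since $F(x',y^\circ)=v$, either step 2 returns a better couple or $g(x')=v$, and the two properties are preserved.

The dimension of the face with centre $x^\circ$ increases at each return to step 1, so there are at most $n+1$ passes. Each uses at most six linear programs, and pass number $n+1$, if it occurs, uses at most five. ∎

## 4 Random faces

The next procedure is far from uniform in general. We only need that it gives no vertex too small a probability.

**Algorithm 2**

**Step 0** : Form a set $J\subset\{1,\dots,m\}$ by including each index independently with probability $k/(r+k)$.

**Step 1** : If the face $\{x\in P_1: z_j=0 \text{ for } j\in J\}$ is empty, return nothing. Otherwise return its lexicographically smallest point or its lexicographically largest point, each with probability $1/2$.

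The point returned is a vertex of $P_1$. Put

$$\Lambda=4\sqrt n\,N .$$

**Proposition 4.1** *Algorithm 2 returns each vertex of $P_1$ with probability at least $1/\Lambda$.*

**Proof** : Let $u$ be a vertex and $B$ any feasible basis for $u$ in the system $[A_1\ I]z=b_1$, so that $|B|=r$. Every $x\in P_1$ can be written

$$x=u+\sum_{j\notin B}z_jd_j ,$$

where the $z_j\ge0$ are the nonbasic coordinates of $x$ and the $n$ vectors $d_j$ are nonzero. Each $d_j$ is lexicographically positive or negative, and one of these two classes has at most $k$ members. Suppose that it is the negative class, with index set $J^-$. The other case is symmetric.

If $J\cap B=\emptyset$ and $J\supset J^-$, the face contains $u$, and each of its points is $u$ plus a nonnegative combination of lexicographically positive vectors. Hence $u$ is its smallest point. With $p=r/(r+k)$, the vertex $u$ is therefore returned with probability at least $\frac12p^r(1-p)^k$.

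The standard estimate of binomial coefficients [12, Chapter 10, Lemma 7] gives, for $r,k\ge1$,

$$\binom{r+k}{k}p^r(1-p)^k\ \ge\ \sqrt{\frac{r+k}{8rk}}.$$

The right-hand side is at least $1/\sqrt{8k}\ge1/(2\sqrt n)$, which proves the claim. ∎

We can now state the complete algorithm. It depends on an integer $t\ge0$.

**Algorithm 3**

**Step 0** : Run Algorithm 2 independently $t$ times. Among the vertices obtained and the vertex $0$, keep a vertex $x$ with the least value of $g$, together with a vertex $y$ of $Y(x)$.

**Step 1** : Compute a vertex $x'$ of $X(y)$. If $F(x',y)<F(x,y)$, go to step 3.

**Step 2** : The couple $(x,y)$ is stationary. Apply Algorithm 1. If it returns a local minimum $(x^\circ,y^\circ)$ with the same value, stop and return both couples. If it returns a better couple $(\hat x,\hat y)$, compute a vertex $x'$ of $X(\hat y)$.

**Step 3** : Set $x=x'$, compute a vertex $y$ of $Y(x)$, and go to step 1.

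**Theorem 4.2** *Suppose that $P_1$ and $P_2$ are bounded, that $\psi>0$ on $P_1\times P_2$ and that $n\ge2$. Whatever its random choices, Algorithm 3 stops. It returns a stationary couple of vertices and a local minimum of $(\mathcal P)$, with the same value $v$. Moreover :*

*(i) The expected number of linear programs solved is at most*

$$2t+1+(6n+8)\Big(1+\frac{\Lambda}{t+1}\Big).$$

*For $t=\lceil\sqrt{n\Lambda}\,\rceil$ this is $O(n^{3/4}\sqrt N)$, with an absolute constant.*

*(ii) For each integer $j\ge1$, the probability that at least $j$ vertices $u$ of $P_1$ satisfy $g(u)<v$ is at most $e^{-jt/\Lambda}$. In particular $v$ is the global minimum with probability at least $1-e^{-t/\Lambda}$.*

**Proof** : Call a *round* the work from an entry into step 1 until the next entry or the end. At the start of a round, $x$ and $y$ are vertices and $F(x,y)=g(x)$. If the round reaches step 3, then $g(x')<g(x)$.

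Let $R$ be the number of vertices whose value of $g$ is strictly less than that of the vertex kept in step 0. There are at most $R+1$ rounds, so the algorithm stops. Its output is correct by Proposition 3.2. Step 0 uses at most $2t+1$ linear programs, and a round uses at most $(6n+5)+3$.

Number the vertices $u_1,\dots,u_V$ of $P_1$ by nondecreasing values of $g$. If $R\ge j$, none of $u_1,\dots,u_j$ was drawn. By Proposition 4.1 we have $V\le\Lambda$ and

$$\Pr(R\ge j)\le(1-j/\Lambda)^t\le e^{-jt/\Lambda}\qquad(1\le j\le V).$$

This proves (ii). Summing over $j$ gives

$$\mathbb E R\le\int_0^\Lambda(1-s/\Lambda)^t\,ds=\frac{\Lambda}{t+1},$$

and the bound in (i) follows. For $t=\lceil\sqrt{n\Lambda}\,\rceil$ it is $O(\sqrt{n\Lambda}+n)$. This is $O(n^{3/4}\sqrt N)$ because $N\ge k+1>n/2$. ∎

The count only uses the fact that each round, except the last, lowers $g$. This has two consequences.

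* If a stationary couple is enough, we stop on reaching step 2. A round then costs two linear programs, and $t+1=\lceil\sqrt\Lambda\,\rceil$ gives the expected bound $8n^{1/4}\sqrt N+3$.
* The local minimum of Theorem 4.2 need not be a couple of vertices. If both polytopes are nondegenerate, one can replace Algorithm 1 by the examination of the $n_1+n_2$ adjacent vertices used in [13], each followed by a minimization in the other variable. The final couple of vertices then satisfies the stopping condition of [13, Proposition 4.5]. With a suitable $t$, the expected number of linear programs is $O\big((n_1+n_2)^{1/2}n^{1/4}\sqrt N+n_2\big)$.

Part (ii) measures the quality of the local solution as $t$ grows. It does not provide a certificate of global optimality.

## 5 An example

We now show that the vertex count cannot be improved, beyond a factor $2$, for the alternating method itself. Given $r\ge1$ and $n\ge2$, we use a polytope dual to a cyclic polytope :

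$$Q=\Big\{z\in\mathbb R^m_+:\ \sum_jz_j=1,\ \ z_j=q(j)\ (1\le j\le m)\text{ for some polynomial } q \text{ of degree at most } n\Big\}.$$

It has dimension $n$. A nonzero polynomial of degree at most $n$ has at most $n$ roots, so each vertex $u$ has a set $Z(u)$ of exactly $n$ zero coordinates and has $n$ neighbours. Two vertices are adjacent when their zero sets have $n-1$ common elements. Taking as variables $x$ the coordinates which vanish at one vertex puts $Q$ in the form $P_1$, with $n_1=n$ and $m_1=r$.

At a vertex $u$, the polynomial $q$ is proportional to $\prod_{i\in Z(u)}(\lambda-i)$. Hence the positive coordinates of $u$ lie between $\eta_0=m^{-n-1}$ and $1$. For an edge $e$, let $h_e$ be the sum of the $n-1$ coordinates which vanish on $e$. Its zero set in $Q$ is $e$, and $h_e\ge\eta_0$ at the vertices outside $e$.

Consider the $N$ words $w$ with $r$ letters $0$ and $k$ letters $1$. Double every $1$, and put an additional $1$ in front if $n$ is odd. The resulting string has length $m$. Let $Z(w)$ be the set of positions of its ones. The polynomial $\prod_{i\in Z(w)}(\lambda-i)$ is nonnegative on $\{1,\dots,m\}$, so $Z(w)$ is the zero set of a vertex, which we identify with $w$. A replacement

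$$0\,1^a\ \longleftrightarrow\ 1^a\,0\qquad(a\ge1)\tag{5.1}$$

inside a word changes one element of $Z(w)$, and thus follows an edge of $Q$.

Hamiltonian paths on such polytopes go back to Klee [9]. We use the ordering of Eades & McKay [6]. Define a list $L(a,b)$ of words with $a$ zeros and $b$ ones. If $ab=0$, it consists of the only such word. Otherwise it is the concatenation

$$L(a,b-1)\,1,\qquad \overline{L(a-1,b-1)}\,10,\qquad L(a-2,b)\,00 .\tag{5.2}$$

Here the bar reverses the order of a list, the indicated suffix is appended to every word, and the third part is omitted if $a=1$.

By induction, $L(a,b)$ contains each word once, begins with $0^a1^b$ and ends with $1^b0^a$. The junctions in (5.2) are

$$1^{b-1}0^a1\to1^{b-1}0^{a-1}10\qquad\text{and}\qquad0^{a-1}1^b0\to0^{a-2}1^b00,$$

both of type (5.1). Thus $L(r,k)$ is a path $u_1,\dots,u_N$ in the graph of $Q$.

**Theorem 5.1** *For all $r\ge1$ and $n\ge2$ there is an instance of $(\mathcal P)$ with $\psi\equiv1$, $P_1=Q$, $n_2\le10rk$, $m_2\le4rk$ and rational data of size polynomial in $m$, on which the alternating method started from $y=0$ visits $u_1,\dots,u_N$. Every subproblem met has a unique solution.*

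**Proof** : Put $K=(N+1)/\eta_0$. For $1\le i<N$, let $j_i$ be the element of $Z(u_i)\setminus Z(u_{i+1})$, and define

$$\ell_i=-i-\tfrac12z_{j_i}+Kh_{[u_i,u_{i+1}]},\qquad\qquad \ell_0=\sum_{j\in Z(u_1)}z_j .$$

For $i\ge1$ we have

$$\ell_i(u_i)=-i,\qquad -i-\tfrac12\le\ell_i(u_{i+1})<-i,\qquad \ell_i>0\ \text{ at all other vertices.}$$

Hence $u_{i+1}$ is the unique minimizer of $\ell_i$ on $Q$, and this also holds for $i=0$. At the vertex $u_i$ with $i<N$, the least of the functions $\ell_0,\dots,\ell_{N-1}$ is $\ell_i$ alone. At $u_N$ it is $\ell_{N-1}$ alone. It therefore suffices to construct a small polytope $P_2$ whose vertices give exactly these functions $F(\cdot,y)$, with $F(\cdot,0)=\ell_0$.

We build an acyclic network. It has a terminal node and nodes $(a,b,\pm)$ for $1\le a\le r$ and $1\le b\le k$. The node $(a,b,\pm)$ represents $L(a,b)$ read forwards or backwards, its words being regarded as prefixes of complete words. By (5.2), this oriented list consists of two or three oriented sublists with fixed suffixes. The arcs leaving the node carry affine functions of $z$ and are of two kinds.

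* For each sublist with at least two words, there is an arc to the node representing it. Its label is $-c+K\sum z_j$, where $c$ is the number of words preceding the sublist. The sum runs over the positions occupied, after doubling, by the ones of its suffix.
* For each junction $w\to w'$ between sublists, there is an arc to the terminal node. Its label is $-c-\frac12z_j+K\sum_{l\in Z(w)\cap Z(w')}z_l$, where $c$ is the rank of $w$ in the list of the node and $\{j\}=Z(w)\setminus Z(w')$.

Two consecutive words of a list either form a junction or are consecutive in one sublist. So the paths from the root $(r,k,+)$ to the terminal node correspond bijectively to the pairs $(u_i,u_{i+1})$, and the labels along such a path add up to $\ell_i$. There are $2rk$ nonterminal nodes, with at most five outgoing arcs each.

Let $P_2$ be the set of nonnegative flows $y$ which are conserved at all nodes other than the root and the terminal node, and whose outflow $|y|$ from the root is at most $1$. Its vertices are $0$ and the incidence vectors of the paths. Denoting by $\lambda_e$ the label of the arc $e$, we take

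$$F(x,y)=(1-|y|)\,\ell_0(x)+\sum_ey_e\lambda_e(x).$$

All coefficients have size polynomial in $m$. ∎

On these instances Algorithm 3 solves $O(n^{3/4}\sqrt N)$ linear programs in expectation, as it does on all others.

## 6 Lower bounds

In this section an algorithm knows $P_1$ and $P_2$ but learns the objective only through an oracle. A call at a point $x\in P_1$ returns the face $Y(x)$ and the restrictions of $\phi$ and $\psi$ to $P_1\times Y(x)$. All other computations are free.

Algorithm 3 is of this type, with at most one call for each linear program, and so is the alternating method started from a point of $P_1$. The model does not cover methods which inspect all the coefficients or evaluate the objective outside $P_1$, such as the cuts of [13]. The polytope $P_2$ used below has one variable for each vertex of $Q$, so the result concerns the number of calls and not the running time on explicit instances.

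We call *solution* either a local minimum of $(\mathcal P)$ or a stationary couple whose first component is a vertex.

**Theorem 6.1** *Let $r\ge1$, $n\ge2$ and $P_1=Q$. There is a simplex $P_2$ with the following property. Suppose that an algorithm makes at most $c$ oracle calls and finds a solution with probability at least $2/3$, for every objective with $\psi\equiv1$. Then*

*(i) $c\ge \sqrt N/(2m^6)-1$;*

*(ii) $c\ge N/(2m^4)-1$ if the algorithm is deterministic;*

*(iii) $c=\Omega(\sqrt N)$ if $n\ge8$ is fixed and $r\to\infty$.*

By Markov's inequality, (i) and (iii) also bound, up to a factor $3$, the expected number of calls of an algorithm which is always correct. Thus in this model the bound of Theorem 4.2 is optimal up to a polynomial factor, and up to a constant factor for each fixed $n\ge8$.

The proof uses a reduction from local search. A *local minimum of a function on a graph* is a vertex having no neighbour with a smaller value.

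**Proposition 6.2** *Let $G$ be a subgraph of the graph of $Q$, with nonempty vertex set $W$, and let $M_0$ be a positive integer. With each $f:W\to\mathbb Z\cap[-M_0,M_0]$ one can associate an objective with $\psi\equiv1$, on the product of $Q$ and a fixed simplex, such that :*

*(a) the first component of every solution is a local minimum of $f$ on $G$;*

*(b) every oracle call can be answered from at most $n^2+1$ values of $f$.*

**Proof** : For a vertex $u\notin W$, put $f(u)=M_0+\operatorname{dist}(u,W)$ and let $u^+$ be a fixed neighbour closer to $W$. For $u\in W$, let $u^+$ be the first neighbour in $G$, in a fixed order, with a smaller value of $f$, if there is one. Thus $f(u^+)\le f(u)-1$ whenever $u^+$ exists, and it fails to exist exactly at the local minima of $f$ on $G$. Fix $M$, independent of $f$, with $|f|\le M-1$ at all vertices.

By compactness there is $\epsilon\in(0,\eta_0)$ with the following property : if $h_e(x)\le\epsilon$ for some $x\in Q$ and all edges $e$ of a family, then these edges have a common point. Put $K=(2M+1)/\epsilon$. If $u^+$ exists, let $j(u)$ be the element of $Z(u)\setminus Z(u^+)$. Define

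$$\ell_u=\begin{cases}f(u)-\frac12z_{j(u)}+Kh_{[u,u^+]}&\text{if }u^+\text{ exists,}\\[2pt] f(u)+K\sum_{j\in Z(u)}z_j&\text{otherwise.}\end{cases}$$

Let $\ell_*$ be a fixed affine function with values in $[M,M+1]$ on $Q$, which is constant on no edge. Take $P_2=\{y\ge0:\sum_uy_u\le1\}$ and

$$F(x,y)=\Big(1-\sum_uy_u\Big)\ell_*(x)+\sum_uy_u\ell_u(x).$$

Call *pieces* the functions $\ell_*$ and $\ell_u$. They correspond to the vertices of $P_2$. A piece which is minimal at $x$ is at most $M+1$ there. By the choice of $K$,

$$\ell_u(x)\le M+1\ \Longrightarrow\ h_e(x)\le\epsilon\ \text{ for some edge } e \text{ containing } u.\tag{6.1}$$

In the same way, the only vertices at which $\ell_u\le M+1$ are $u$ and, if it exists, $u^+$.

(a) At a vertex $u$ we have $\ell_u(u)=f(u)<\ell_*(u)$. If $w^+=u$, then $\ell_w(u)\ge f(w)-\frac12>f(u)$. All other pieces exceed $M+1$. So $\ell_u$ is the unique minimal piece at $u$. If $(u,y)$ is stationary, then $F(\cdot,y)=\ell_u$ and $u$ minimizes $\ell_u$. When $u^+$ exists we have $\ell_u(u^+)<\ell_u(u)$, so it does not exist, as required.

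A local minimum $(x,y)$ is stationary, because $F$ is affine in each variable. It remains to show that $x$ is a vertex. Suppose that $x$ is in the relative interior of a face $\Phi$ of positive dimension. Let $\ell$ be a piece with positive weight in $y$. It is minimal at $x$. Moving $y$ slightly towards the corresponding vertex of $P_2$ gives a point $y'$ with $F(x,y')=F(x,y)$, so $(x,y')$ is also a local minimum. Both $F(\cdot,y)$ and $F(\cdot,y')$ are then constant on $\Phi$, and hence so is $\ell$.

This excludes $\ell=\ell_*$. If $\ell=\ell_u$, its constant value is at most $M+1$, which forces $\Phi=[u,u^+]$. But $\ell_u$ is not constant on this edge, a contradiction.

(b) The set of edges $e$ with $h_e(x)\le\epsilon$ does not depend on $f$. If it is empty, $\ell_*$ is the only minimal piece at $x$. Otherwise these edges have a common vertex $w$. By (6.1), a minimal piece is either $\ell_*$ or some $\ell_u$ with $u$ equal or adjacent to $w$. These pieces are determined by the values of $f$ within distance two of $w$, and there are at most $1+n+n(n-1)=n^2+1$ such vertices. ∎

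**Proof of Theorem 6.1** : By Proposition 6.2, the algorithm finds a local minimum of a bounded integer function on any subgraph $G$ using at most $(n^2+1)c$ values. We count its output as one more query, and put $c'=(n^2+1)c+1$. Let $s=r+k$, and note that $s\le m$ and $n^2+1\le m^2$.

The following random walk is used twice. For each permutation of at most $s$ positions, fix a decomposition into at most $\binom s2$ transpositions of consecutive positions. Applying the factors of a permutation $\pi$ to a word $p$ gives a walk of at most $s^2$ words from $p$ to $\pi p$. Its nontrivial steps are of type (5.1). If $p$ is uniform among the words with given numbers of zeros and ones, and is independent of $\pi$, then every word of the walk is uniform.

(i) We use a product with a clock, as in [17]. Put $a=\lfloor r/2\rfloor$, $b=\lfloor k/2\rfloor$ and $T=\binom{a+b}{b}$. Vandermonde's identity and the log-concavity of binomial coefficients give $\binom{2a+2b}{2b}\le(a+b+1)T^2\le sT^2$. Increasing the number of zeros or of ones by one multiplies the binomial coefficient by at most $s$. Hence

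$$T\ge\sqrt N/s^{3/2}.$$

Let $w_1,\dots,w_T$ be the list $L(a,b)$. For any word $p$ with $a$ zeros and $b$ ones, denote by $(i,p)$ the word $w_ip$ followed by a fixed suffix containing the remaining letters. We call $i$ its *layer*. In $G$, join $(i,p)$ to $(i+1,p)$, and to $(i,p')$ when $p'$ differs from $p$ by a transposition of consecutive positions. This is a connected subgraph of the graph of $Q$.

Fix $p_0$. Let $\pi_1,\dots,\pi_T$ be independent uniform permutations and $p_i=\pi_ip_{i-1}$. Erasing the loops of the walk from $p_{i-1}$ to $p_i$ gives a simple path $S_i$. Set

$$f(i,p)=\begin{cases}-(iT+l)&\text{if } p \text{ is the } l\text{-th word of } S_i,\\ \operatorname{dist}_G\big((i,p),(1,p_0)\big)&\text{if } p\notin S_i.\end{cases}$$

The function $f$ decreases strictly along $S_1,\dots,S_T$. Every other vertex has a better neighbour closer to $(1,p_0)$. So $(T,p_T)$ is the only local minimum.

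Suppose that $c'<T$, and fix the random bits of the algorithm. Consider a fictitious run in which query number $j$ is answered truthfully if its layer is at most $j$, and by the distance to $(1,p_0)$ otherwise. On inconsistent answers the algorithm may be continued in any fixed way.

In this run, query number $j$, say $(i,p)$, depends only on $\pi_1,\dots,\pi_{j-1}$. If $i>j$, then $p_{i-1}$ is uniform conditionally on these permutations and on $\pi_i$. The probability that $i>j$ and $p\in S_i$ is thus at most $s^2/T$. If this happens for no $j\le c'$, the fictitious run coincides with the real one, and the output is not $(T,p_T)$ because $T>c'$.

The probability of success is therefore at most $c's^2/T$. In all cases we obtain $c'\ge T/(2s^2)\ge\sqrt N/(2s^{7/2})$, and (i) follows.

(ii) Let $G$ consist of all $N$ words, joined by transpositions of consecutive positions. We first check that removing a set $S$ of fewer than $N/(2s^2)$ vertices leaves a component with more than $N/2$ vertices. Otherwise, take $p$ and $\pi$ independent and uniform. Then $p$ and $\pi p$ are independent uniform words, and they lie in a common component of $G-S$ with probability at most $1/2$. The walk between them thus meets $S$ with probability at least $1/2$. But this probability is at most $|S|s^2/N<1/2$.

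Suppose that $c'<N/(2s^2)$. As in [11], an adversary maintains the set $U$ of vertices without an assigned value. Initially $U$ is the whole graph. A query outside $U$ receives its assigned value. At the $i$-th query $u$ which falls in $U$, let $U'$ be the largest component of $U-u$. The set $U\setminus U'$ is connected. Give each of its vertices the value $-iN$ plus its distance to $u$ within $U\setminus U'$, and replace $U$ by $U'$.

By induction, $U$ is the component with more than $N/2$ vertices left by the queries which fell in $U$. In particular $U'$ is never empty. At the end, give the remaining vertices the value $-(N+1)N$.

Values assigned later are smaller than those assigned earlier. Each such query $u$ has a neighbour in the corresponding $U'$, and every other vertex of $U\setminus U'$ has a better neighbour closer to $u$. So no queried vertex, including the output, is a local minimum. This contradiction gives $c'\ge N/(2s^2)$, and (ii) follows.

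(iii) Put $l=\lfloor r/k\rfloor+1$. Consider the words made of $k$ blocks of length $l$, each containing exactly one letter $1$, followed by the remaining zeros. Moving a $1$ by one position inside its block shows that the grid $\{1,\dots,l\}^k$ is a subgraph of the graph of $Q$.

Zhang [17] proved that, for fixed $k\ge4$, a randomized algorithm which finds a local minimum on this grid with probability at least $2/3$ needs $\Omega(l^{k/2})$ values, already for a finite family of integer-valued functions. Since $N=\Theta(l^k)$ for fixed $k$, Proposition 6.2 gives (iii). ∎
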